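\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newcommand{\eps}{\varepsilon}
\newcommand{\pmo}{\{\pm1\}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Maj}{\mathrm{Maj}}
\newcommand{\sgn}{\mathrm{sign}}
\newcommand{\zs}{\zeta^{\mathrm{small}}}
\newcommand{\zb}{\zeta^{\mathrm{big}}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A $2^{\Omega(\delta\eps n)}$ Lower Bound for Binary 2-Query Locally Decodable Codes,
and Shorter Codes for Small Advantage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $(2,\delta,\eps)$-locally decodable code maps $n$ bits to $m$ bits so that two queries
reveal any chosen message bit with probability $1/2+\eps$, even after a $\delta$-fraction of
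the codeword has been corrupted. The best known lower bound for general codes was
$m=2^{\Omega(\delta\eps^2n)}$ (Kerenidis and de Wolf). We prove $m\geq 2^{\delta\eps n/34-1}$
for all binary codes, even with adaptive decoders. For $n\geq 32/\delta$ we prove more,
namely $m\geq 2^{cn-1}$ with
$$
c=\Omega\left(\frac{\delta\eps}{1-2\eps}+\frac{\delta^3}{\log(1/\eps)}+\delta^4\right).
$$
The first term is optimal up to a constant factor when
$\delta\leq\eps\leq 1/2-2\delta$ and $n$ is large. The last term does not depend on $\eps$.
For small $\delta$ and large $n$ we also construct codes with $\eps=\delta^{O(1)}$ and length
$2^{\delta^{3-o(1)}n}$. This nearly matches the second term and improves on Woodruff's length
$2^{O(\delta^2n)}$. The same codes show that our $2^{\Omega(\delta\eps n)}$ bound is false for
decoders that make one quantum query.
\end{abstract}

\section{Introduction}

A locally decodable code (LDC) protects a message against noise while keeping each of its bits
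cheap to read. Three parameters describe such a code:
\begin{quote}
In a {\em $(q,\delta,\eps)$-LDC}, a decoder that inspects $q$ of the $m$ codeword bits can
guess any requested one of the $n$ message bits with advantage $\eps$ over a coin flip,
provided that at most $\delta m$ codeword bits were changed.
\end{quote}
Katz and Trevisan~\cite{kt} showed that one query cannot handle long messages. With three
queries there are codes of subexponential length~\cite{efremenko,bpp}. With two queries the
length is $2^{cn}$, and the remaining question is how the {\em exponent} $c$ depends on the
noise rate $\delta$ and the advantage $\eps$. This paper studies that question for binary codes.

For {\em linear} codes the answer is known. Goldreich et al.~\cite{gkst} proved
$c=\Omega(\delta\eps)$, and Obata~\cite{obata} improved this to $c=\Omega(\delta/(1-2\eps))$.
Cutting the message into pieces and applying the Hadamard code to each piece attains Obata's
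bound when $\eps\leq 1/2-2\delta$.

For general codes, the first exponential lower bound is due to Kerenidis and de Wolf.
They replaced the two classical queries by one quantum query and then applied Nayak's bound
for quantum random access codes~\cite{nayak}. The main theorem of their preprint~\cite{kw} has
$c=1-H(1/2+3\delta\eps/14)=\Theta(\delta^2\eps^2)$, where $H$ is the binary entropy function.
Their journal version~\cite{kwj} has $c=\Omega(\delta\eps^2)$, which to our knowledge has
remained the best general bound. Wehner and de Wolf~\cite{ww} obtained
$\Omega(\delta\eps^2/2^{2\ell})$ for $\ell$-bit symbols, and Ben-Aroya, Regev, and
de Wolf~\cite{brw} gave a non-quantum proof of $c=\Omega(\delta^2\eps^4)$.

Woodruff~\cite{woodruff} discovered that non-linear codes can be shorter than linear ones. For
small $\delta$ and $\eps$ he achieved $c=O(\delta\max(\delta,\eps))$. He also proved this
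optimal for {\em matching sum decoders}, which pick a uniformly random edge from a matching on
the codeword positions and output the XOR of its endpoints. For general decoders a gap
remained: a factor $1/\eps$ for small $\eps\geq\delta$, and a larger one for $\eps<\delta$.

\subsection{Our results: Lower bounds}

Our main theorem makes no assumption on the structure of the code or the decoder:
\begin{quote}
Every binary $(2,\delta,\eps)$-LDC has length $m\geq 2^{\delta\eps n/34-1}$.
If $n\geq 32/\delta$, then $m\geq 2^{cn-1}$ for
$c=\Omega\big(\delta\eps/(1-2\eps)+\delta^3/\log(1/\eps)+\delta^4\big)$.
\end{quote}
The first term matches the known constructions, which we recall in Appendix~\ref{appupper}.
So for $\delta\leq\eps\leq 1/2-2\delta$ the optimal exponent is $\Theta(\delta\eps/(1-2\eps))$.
The other two terms show that a code cannot be made much shorter by letting $\eps$ tend to~0.
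Any positive advantage forces $c=\Omega(\delta^4)$, even an advantage exponentially small in $n$.

We use the same quantum state as~\cite{kw}, namely the codeword viewed as a vector of
amplitudes. There the state is used to decode; here it is used to build an {\em attack}.
If the code is short, then the state says little about some bit $x_i$. From this we obtain a
small perturbation of the codewords that cancels, to first order, every correlation between
$x_i$ and a pair of positions. An adversary can carry out all of this perturbation except for
its large entries, and the decoder's advantage is at most what is left over.

\subsection{Our results: Shorter codes}

Since the $\delta\eps$ part of Woodruff's lower bound holds for all decoders, one might expect
the same of the $\delta^2$ part. That turns out to be false:
\begin{quote}
There is a constant $a$ such that for small $\delta$ and large $n$ there are binary
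$(2,\delta,\delta^a)$-LDCs of length $2^{\delta^{3-o(1)}n}$, where $o(1)$ tends to 0 with $\delta$.
\end{quote}
Hence the optimal exponent is $\delta^{3\pm o(1)}$ when $\eps=\delta^b$ for a constant
$b\geq a$. The construction uses 3-query LDCs as a component, although its decoder makes only
two queries.

One {\em quantum} query decodes the same codes with advantage $\delta^{3/2}$. At that advantage
two classical queries need $c=\Omega(\delta^{5/2})$. So our main theorem cannot be deduced from
a lower bound for 1-query quantum decoding, which is the route taken in~\cite{kw,kwj}.

Table~\ref{tab} collects the bounds. We do not determine the exponent in its second and fourth
rows.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Advantage & Earlier lower bound & Lower bound & Upper bound\\ \hline\hline
$\delta\leq\eps\leq 1/2-2\delta$ & $\Omega(\delta\eps^2)$ &
{\boldmath $\Omega(\delta\eps/(1-2\eps))$} & $O(\delta\eps/(1-2\eps))$\\ \hline
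$\delta^a<\eps<\delta$ & $\Omega(\delta\eps^2)$ &
{\boldmath $\Omega(\delta\eps+\delta^3/\log(1/\delta))$} & $O(\delta^2)$\\ \hline
$\eps=\delta^b$, constant $b\geq a$ & $\Omega(\delta^{2b+1})$ &
{\boldmath $\delta^{3+o(1)}$} & {\boldmath $\delta^{3-o(1)}$}\\ \hline
$\eps\rightarrow 0$ & tends to 0 &
{\boldmath $\Omega(\delta^4)$} & {\boldmath $\delta^{3-o(1)}$}\\ \hline
\end{tabular}
\caption{The exponent of general binary 2-query LDCs, for small $\delta$ and large $n$.
New bounds are in bold.}\label{tab}
\end{table}

\section{Preliminaries}

\subsection{Vectors and matrices}

Bits take values in $\pmo$, so XOR is multiplication. We write $\log$ for the base-2 logarithm.
Constants hidden in $O$, $\Omega$ and $\Theta$ are absolute. Inner products and norms are
{\em normalized}: for $u,v\in\R^M$,
$$
\ip{u}{v}=\frac1M\sum_j u_jv_j,\qquad \norm{u}_1=\frac1M\sum_j|u_j|,\qquad
\norm{u}_2^2=\ip{u}{u},\qquad \norm{u}_\infty=\max_j|u_j|.
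$$
The operator norm of a square matrix $B$ is $\norm{B}$. The {\em weight} of a row or column is
the sum of the absolute values of its entries. If $B$ is symmetric, then $\norm{B}$ is at most
its largest row weight. We need Grothendieck's inequality (see~\cite{pisier}) in this form.

\begin{theorem}[Grothendieck]\label{thgroth}
If $(b_{jk})$ is a real matrix and $X_j,Y_k$ are real random variables with second moments at
most 1, then
$\sum_{j,k}b_{jk}\E[X_jY_k]\leq 2\max_{r_j,r'_k\in\pmo}\sum_{j,k}b_{jk}r_jr'_k$.
\end{theorem}

\subsection{Quantum}

A state of dimension $M$ is a positive semidefinite $M\times M$ matrix $\rho$ of trace 1. All
our states are real. Measuring $\rho$ in a basis that is orthonormal in the usual, unnormalized
sense returns basis vector $\phi$ with probability $\phi^T\rho\phi$. One quantum query to
$y\in\pmo^m$ suffices to prepare the state $yy^T/m$. Our lower bounds use only the following
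fact, in which $I$ denotes mutual information in bits.

\begin{theorem}[Holevo, Nayak]\label{thnayak}
Let $x\in\pmo^n$ be uniform and let $\rho_x$ be states of dimension $M$. For each $i$ fix a
measurement, and let $o_i$ be its outcome on $\rho_x$. Then $\sum_i I(x_i:o_i)\leq\log M$.
\end{theorem}

Indeed, by Holevo's theorem $I(x_i:o_i)$ is at most the quantum mutual information between
$x_i$ and the state. These $n$ quantities sum to at most $\log M$; see~\cite{nayak}
and~\cite[Appendix~A]{kw}.

\subsection{Codes}

Throughout, $0<\delta\leq 1/2$ and $0<\eps<1/2$.

\begin{definition}
A map $C:\pmo^n\rightarrow\pmo^m$ is a {\em $(q,\delta,\eps)$-LDC} if some randomized algorithm
has the following property. Given $i\in[n]$, and $q$ possibly adaptive queries to any word that
differs from $C(x)$ in at most $\delta m$ positions, it outputs $x_i$ with probability at least
$1/2+\eps$. If the algorithm and its queries are quantum, we speak of a
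{\em locally quantum-decodable code (LQDC)}. The code is {\em linear} if each codeword bit is a
product of message bits.
\end{definition}

Such a map is injective, so $m\geq n$.

\section{Lower Bounds for Two Queries}\label{seclower}

The argument has three steps:
\begin{enumerate}
\item A 2-query decoder gives a quadratic form that predicts $x_i$ on all {\em real} vectors
near the codeword.
\item If the code is short, then for some $i$ the correlations between $x_i$ and pairs of
positions are explained by a random vector $\zeta$ of small norm.
\item Moving the codeword against $\zeta$ defeats the quadratic form.
\end{enumerate}
In this section $C$ is a $(2,\delta,\eps)$-LDC, and expectations are over uniform $x$ unless
stated otherwise. We assume $n\geq 2/\delta$, so that $\delta m\geq 2$.
Theorem~\ref{thlinear} deals with smaller $n$ separately.

\subsection{From 2 queries to a quadratic form}

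Let $f_i(w)$ be the decoder's expected output on index $i$ and word $w$. A deterministic
2-query decoder computes $\frac{1+w_j}{2}g+\frac{1-w_j}{2}g'$, where each of $g,g'$ is $\pm1$ or
$\pm w_k$ for some $k\neq j$. Hence $f_i$ is a multilinear polynomial of degree at most 2, and
the absolute values of its coefficients sum to at most 2. By multilinearity, $|f_i|\leq 1$ on
$[-1,1]^m$. We first show that the adversary may corrupt positions fractionally.

\begin{lemma}\label{lemfrac}
If $w\in[-1,1]^m$ and $\norm{w-C(x)}_1\leq\delta/2$, then $x_if_i(w)\geq 2\eps$.
\end{lemma}

\begin{proof}
Write $w_j=(1-2\pi_j)C(x)_j$, with $\pi_j\in[0,1]$ and $\sum_j\pi_j\leq\delta m/4$.
Partition $[m]$ into as few groups as possible, subject to the $\pi_j$ in each group summing to
at most 1. Any two groups together have sum greater than 1. So the number of groups is at most
$\max(1,2\sum_j\pi_j)\leq\delta m/2$.

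Corrupt the groups independently. Within a group, flip the pair $\{j,k\}$ with probability
$\pi_j\pi_k$, flip only $j$ with probability $\pi_j(1-\sum_{k\neq j}\pi_k)$, and otherwise flip
nothing. Here $j,k$ range over the group. The listed probabilities are non-negative and sum to
$\sum_j\pi_j-\sum_{j<k}\pi_j\pi_k\leq 1$.

The resulting word $w'$ always has at most $\delta m$ errors, so $x_if_i(w')\geq2\eps$.
Position $j$ is flipped with probability $\pi_j$, and the flips are pairwise independent.
Therefore the expectation of $f_i(w')$ is exactly $f_i(w)$.
\end{proof}

To remove the constant and linear terms, we pad the codeword with ones. Let $M=2m$ and
$$
y=y(x)=(1,\ldots,1,C(x))\in\pmo^M.
$$

\begin{lemma}\label{lemform}
For each $i$ there is a symmetric $M\times M$ matrix $A$, whose row weights $d_j$ satisfy
$\frac1M\sum_jd_j\leq 2$, such that $x_i\ip{w}{Aw}\geq\eps$ for all $x$ and all
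$w\in[-1,1]^M$ with $\norm{w-y(x)}_1\leq\delta/8$.
\end{lemma}

\begin{proof}
Let $f^0,f^1,f^2$ be the homogeneous parts of $f_i$, and let $\alpha=1-\delta/4$. Write
$w=(u,v)$ with $u,v\in\R^m$, and let $\bar u$ be the average entry of $u$. Define $A$ by
$$
\ip{w}{Aw}=\bar u^2f^0+\alpha\bar u f^1(v)+\alpha^2f^2(v).
$$
The absolute values of the coefficients of this form sum to at most 2, which is the claim about
the $d_j$. If $w$ is as in the lemma, then $\alpha\leq\bar u\leq 1$ and
$\norm{v-C(x)}_1\leq\delta/4$. So $v'=(\alpha/\bar u)v$ lies in $[-1,1]^m$ and satisfies
$\norm{v'-C(x)}_1\leq\delta/2$. By Lemma~\ref{lemfrac},
$x_i\ip{w}{Aw}=\bar u^2x_if_i(v')\geq(7/8)^2\cdot2\eps\geq\eps$.
\end{proof}

\subsection{From a short code to an attack}

The matrix $J$ in the next proof is the {\em symmetric logarithmic derivative} of quantum
estimation theory, where measuring in its eigenbasis is a standard device~\cite{helstrom,bc}.

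\begin{lemma}\label{lemzeta}
There are an index $i$ and vectors $\zeta=\zeta(x)\in\R^M$ such that
\begin{equation}\label{eqzeta}
\E[x_iy_jy_k]=\E[\zeta_jy_k+y_j\zeta_k]\ \mbox{ for all }j,k,
\qquad\mbox{and}\qquad
\E\norm{\zeta}_2^2\leq\frac{\ln M}{2n}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\rho_x=yy^T/M$ and $\rho=\E[\rho_x]$. For a given $i$, let $\Delta=\E[x_i\rho_x]$.
A vector in the kernel of $\rho$ is orthogonal to every $y(x)$, so it is in the kernel of
$\Delta$. Hence there is a real symmetric $J$ with $\Delta=(J\rho+\rho J)/2$. Explicitly, in an
eigenbasis of $\rho$ with eigenvalues $p_s$, take $J_{st}=2\Delta_{st}/(p_s+p_t)$, or 0 if
$p_s=p_t=0$. Then $\zeta=Jy/2$ satisfies the identity in~(\ref{eqzeta}), and
$\E\norm{\zeta}_2^2=\Tr(\rho J^2)/4$.

Measure $\rho_x$ in an eigenbasis of $J$. An eigenvector $\phi$ with eigenvalue $\lambda_\phi$
appears with probability $p_\phi=\phi^T\rho\phi$. Since $\phi^T\Delta\phi=\lambda_\phi p_\phi$,
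the conditional mean of $x_i$ given this outcome is $\lambda_\phi$. So the mutual information
between $x_i$ and the outcome is
$$
\sum_{\phi:\,p_\phi>0} p_\phi\left(1-H\Big(\frac{1+\lambda_\phi}{2}\Big)\right)
\geq\sum_\phi\frac{p_\phi\lambda_\phi^2}{2\ln2}=\frac{\Tr(\rho J^2)}{2\ln 2}.
$$
By Theorem~\ref{thnayak}, some $i$ has $\Tr(\rho J^2)\leq 2\ln M/n$.
\end{proof}

For the rest of the section we fix this $i$ and $\zeta$, and the corresponding $A$. Put
$$
\sigma_j^2=\E[\zeta_j^2],\qquad h^2=\frac1M\sum_j\sigma_j^2\leq\frac{\ln(2m)}{2n}.
$$
The adversary would like to replace $y$ by $y-x_i\zeta$, but this vector may leave the cube.
We therefore truncate $\zeta$ and shrink the result.

\begin{lemma}\label{lemattack}
Let $\tau_j\geq0$ and $0\leq\theta_j\leq1/(1+\tau_j)$ be independent of $x$. Write
$\zeta=\zs+\zb$, where $\zs$ keeps the entries with $|\zeta_j|\leq\tau_j$ and $\zb$ keeps the
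others. Define
$$
w_j=\theta_j(y_j-x_i\zs_j)\qquad\mbox{and}\qquad B_{jk}=\theta_jA_{jk}\theta_k.
$$
Then $w\in[-1,1]^M$, and $|w_j-y_j|\leq2\tau_j$ whenever $\theta_j=1/(1+\tau_j)$. Moreover,
\begin{equation}\label{eqattack}
\E[x_i\ip{w}{Aw}]=2\,\E\ip{\zb}{By}+\E[x_i\ip{\zs}{B\zs}].
\end{equation}
\end{lemma}

\begin{proof}
The first two claims hold because $\theta_j(1-\tau_j)\leq w_jy_j\leq\theta_j(1+\tau_j)$.
For the third, expand
$$
x_i\ip{w}{Aw}=x_i\ip{y}{By}-2\ip{\zs}{By}+x_i\ip{\zs}{B\zs}.
$$
By~(\ref{eqzeta}), the first term on the right has expectation $2\,\E\ip{\zeta}{By}$.
\end{proof}

\subsection{An exponent linear in the advantage}

We now choose each threshold in proportion to how much the decoder relies on that position.
This is a soft version of the smoothing step of Katz and Trevisan~\cite{kt}.

\begin{theorem}\label{thlinear}
For every $n$, a $(2,\delta,\eps)$-LDC $C:\pmo^n\rightarrow\pmo^m$ has
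$\ln(2m)\geq\delta\eps n/48$.
\end{theorem}

\begin{proof}
For $n<2/\delta$ the claim is trivial. Otherwise apply Lemma~\ref{lemattack} with
$\tau_j=\delta d_j/32$ and $\theta_j=1/(1+\tau_j)$. For every $x$ we have
$\norm{w-y}_1\leq\frac2M\sum_j\tau_j\leq\delta/8$. By Lemma~\ref{lemform}, the left side
of~(\ref{eqattack}) is at least $\eps$.

If $\zb_j\neq0$, then $|(By)_j|\leq d_j<32|\zeta_j|/\delta$. So the first term on the right
of~(\ref{eqattack}) is at most $64h^2/\delta$. Row $j$ of $B$ has weight at most
$\theta_jd_j\leq32/\delta$, so $\norm{B}\leq32/\delta$ and the second term is at most
$32h^2/\delta$. Altogether
$$
\eps\leq\frac{96h^2}{\delta}\leq\frac{48\ln(2m)}{\delta n}.\qedhere
$$
\end{proof}

\subsection{Advantage close to $1/2$}

Next we extend Obata's bound to non-linear codes whose decoder is usually right.

\begin{theorem}\label{thhigh}
If $\eps>1/8$ and $n\geq2/\delta$, then a $(2,\delta,\eps)$-LDC has
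$\ln(2m)\geq\delta n/(1024(1-2\eps))$.
\end{theorem}

\begin{proof}
Call $j\in[M]$ {\em active} if $\sigma_j>1/16$. There are at most $512h^2m$ active positions.
By~(\ref{eqzeta}), inactive $j,k$ satisfy $|\E[x_iy_jy_k]|\leq\sigma_j+\sigma_k\leq1/8$.

If some padding position is inactive, let $S$ be the set of active positions of $C(x)$.
Otherwise let $S$ contain all $m$ positions of $C(x)$. In both cases $|S|\leq512h^2m$. Also,
every monomial $\chi$ of degree at most 2 that avoids $S$ has $|\E[x_i\chi(C(x))]|\leq1/8$.
For degree 0 this holds because $\E[x_i]=0$, and for degree 1 we pair the variable with an
inactive padding position.

Let $C_t(x)$ be $C(x)$ with the entries in $S$ multiplied by $t$, and let
$p(t)=\E[x_if_i(C_t(x))]$. This is a polynomial of degree at most 2 with $|p(\pm1)|\leq1$ and
$|p(0)|\leq2\cdot\frac18$. Interpolating, for $t\in[0,1]$ we get
$$
p(t)=(1-t^2)p(0)+\frac{t+t^2}{2}p(1)-\frac{t-t^2}{2}p(-1)\leq\frac{1-t^2}{4}+t\leq1-\frac{1-t}{2}.
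$$
By Lemma~\ref{lemfrac}, $p(t)\geq2\eps$ whenever $t\in[0,1]$ and $(1-t)|S|\leq\delta m/2$.
Since $p(0)<2\eps$, we have $|S|>\delta m/2$, and we may take $1-t=\delta m/(2|S|)$. This gives
$$
1-2\eps\geq\frac{\delta m}{4|S|}\geq\frac{\delta}{2048h^2}\geq\frac{\delta n}{1024\ln(2m)}.\qedhere
$$
\end{proof}

\subsection{Advantage close to 0}

When $\eps$ is tiny, the terms left over in~(\ref{eqattack}) may exceed $\eps$. The adversary
then spends part of its budget on a second perturbation, whose effect is proportional to the
size of $A$. We will bound the leftover terms by the same measure of size.

\begin{theorem}\label{thlow}
If $n\geq32/\delta$, then a $(2,\delta,\eps)$-LDC has $\ln(2m)=\Omega(\delta^4n)$ and
$\ln(2m)=\Omega(\delta^3n/\log(1/\eps))$.
\end{theorem}

\begin{proof}
Let $\gamma=\lfloor\delta M/64\rfloor/M$, so that $\delta/128\leq\gamma\leq\delta/64$. Call a
vector in $[-1,1]^M$ {\em sparse} if it has at most $\gamma M$ non-zero entries. Choose sparse
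$u,u'$ that maximize $\Lambda=\ip{u}{Au'}$; note that $\Lambda\geq0$. Let $S$ consist of the
supports of $u$ and $u'$, together with all $j$ for which $\sigma_j^2>h^2/\gamma$. Then
$|S|\leq3\gamma M$.

Apply Lemma~\ref{lemattack} with all $\tau_j=\gamma/2$, with $\theta_j=0$ on $S$, and with
$\theta_j=1/(1+\tau_j)$ elsewhere. Since $\gamma M$ is an integer, the convex hull of the sparse
vectors is the unit ball of the norm $\norm{z}_*=\max(\norm{z}_\infty,\norm{z}_1/\gamma)$.
Multiplying entries by the $\theta_j$ does not increase this norm, so
\begin{equation}\label{eqstar}
|\ip{z}{Bz'}|\leq\Lambda\norm{z}_*\norm{z'}_*\qquad\mbox{for all }z,z'\in\R^M.
\end{equation}
As $w$ vanishes on $S$, both vectors $w\pm(u-x_iu')/2$ lie in $[-1,1]^M$. Their distance from
$y$ is at most $6\gamma+\gamma\leq\delta/8$. Apply Lemma~\ref{lemform} to both, and average over
the sign and over $x$. Using $\E[x_i]=0$, we get $\eps\leq\E[x_i\ip{w}{Aw}]-\Lambda/2$.
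Since $\norm{\zs}_*\leq1/2$, the last term of~(\ref{eqattack}) is at most $\Lambda/4$.
Let $\eta$ be $\zb$ with its entries in $S$ set to 0. The rows of $B$ indexed by $S$ vanish, so
\begin{equation}\label{eqleft}
\eps+\Lambda/4\leq2\,\E\ip{\eta}{By}.
\end{equation}

{\em The first bound.}
Let $s_j=\sqrt{\E[\eta_j^2]}$. Then $\norm{s}_\infty\leq h/\sqrt\gamma$ and $\norm{s}_1\leq h$,
so $\norm{s}_*\leq h/\gamma$. A sign vector has $*$-norm $1/\gamma$. Apply
Theorem~\ref{thgroth} to the matrix $(s_jB_{jk}/M)$ and the variables $\eta_j/s_j$ and $y_k$,
omitting rows with $s_j=0$. Together with~(\ref{eqstar}) it gives
$\E\ip{\eta}{By}\leq2\Lambda h/\gamma^2$. Because $\eps>0$, inequality~(\ref{eqleft}) forces
$\Lambda>0$ and $h\geq\gamma^2/16$. Hence $\ln(2m)\geq2nh^2=\Omega(\delta^4n)$.

{\em The second bound.}
Let $\lambda=h\sqrt{2/\gamma}$. If $\lambda>\gamma/2$, then $h^2>\gamma^3/8$ and we are done.
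Otherwise let $\xi=\eta/\lambda$. Its non-zero entries exceed 1 in absolute value, and
$$
\E[\xi_j^2]\leq1/2\ \mbox{ for all }j,\qquad\E\norm{\xi}_2^2\leq\gamma/2.
$$
We will bound $\E\ip{\xi}{By}$ by merging many independent samples into one pair of bounded
vectors.

Let $T=\lceil1/\eps^2\rceil$, $\ell=\sum_{t=1}^T1/t$, and $c_t=1/\sqrt{t\ell}$, so that
$\sum_tc_t^2=1$. Draw independent uniform messages $x^1,\ldots,x^T$ and independent uniform
signs $r_1,\ldots,r_T$. Write $y^t$ and $\xi^t$ for the values of $y$ and $\xi$ at $x^t$.
The first vector is a complex Riesz product in the style of Salem and Zygmund~\cite{sz}:
$$
W_k=e^{-1/2}\;\mathrm{Im}\prod_{t=1}^T\left(1+\sqrt{-1}\,c_tr_ty^t_k\right).
$$
It satisfies $|W_k|\leq e^{-1/2}\prod_t\sqrt{1+c_t^2}\leq1$ and $\E_r[r_tW]=e^{-1/2}c_ty^t$.
For the second vector, let $t(j)$ be the least $t$ with $(\xi^t_j)^2\geq t$, and set
$$
Z_j=r_{t(j)}\,\sgn\big((By^{t(j)})_j\big),
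$$
or $Z_j=0$ if there is no such $t$. The probability that $t(j)$ exists is at most
$\sum_t\Pr[\xi_j^2\geq t]\leq\E[\xi_j^2]\leq1/2$. In particular
$\E\norm{Z}_*\leq1+\E\norm{Z}_1/\gamma\leq3/2$, so~(\ref{eqstar}) gives
$\E\ip{Z}{BW}\leq3\Lambda/(2\gamma)$.

On the other hand, the event that no index before $t$ qualifies as $t(j)$ has probability at
least $1/2$, and it is independent of $x^t$. Averaging first over $r$, we find
$$
\E[Z_j(BW)_j]\ \geq\ \frac{1}{2\sqrt e}\,\E\Big[|(By)_j|\sum_{t\leq\min(T,\xi_j^2)}c_t\Big]
\ \geq\ \frac{1}{2\sqrt{2e\ell}}\,\E\Big[|(By)_j|\min(\sqrt T,|\xi_j|)\Big].
$$
The last step uses $\sum_{t\leq z}t^{-1/2}\geq\sqrt{z/2}$ for real $z\geq1$. Comparing the two
estimates, the entries with $|\xi_j|\leq\sqrt T$ contribute at most
$3\sqrt{2e\ell}\,\Lambda/\gamma\leq7\sqrt\ell\,\Lambda/\gamma$ to $\E\ip{\xi}{By}$.
The remaining entries contribute at most $\frac1M\sum_jd_j\E[\xi_j^2]/\sqrt T\leq\eps$.
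Now~(\ref{eqleft}) becomes
$$
\eps+\Lambda/4\leq14\lambda\sqrt\ell\,\Lambda/\gamma+2\lambda\eps.
$$
Since $2\lambda\leq1$ and $\Lambda>0$, we obtain $\lambda\geq\gamma/(56\sqrt\ell)$. Therefore
$h^2=\lambda^2\gamma/2=\Omega(\delta^3/\log(1/\eps))$.
\end{proof}

\subsection{The main theorem}

\begin{theorem}\label{thmain}
Let $C:\pmo^n\rightarrow\pmo^m$ be a $(2,\delta,\eps)$-LDC. Then $m\geq2^{\delta\eps n/34-1}$.
If $n\geq32/\delta$, then also
$$
m\geq2^{cn-1}\qquad\mbox{for}\qquad
c=\Omega\left(\frac{\delta\eps}{1-2\eps}+\frac{\delta^3}{\log(1/\eps)}+\delta^4\right).
$$
\end{theorem}

\begin{proof}
The first claim is Theorem~\ref{thlinear}, as $48\ln2<34$. The term $\delta\eps/(1-2\eps)$ comes
from Theorem~\ref{thlinear} if $\eps\leq1/8$, and from Theorem~\ref{thhigh} otherwise.
Theorem~\ref{thlow} supplies the other two terms.
\end{proof}

\noindent{\bf Remarks:}

{\bf (1)} Together with Appendix~\ref{appupper}, this shows that for
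$\delta\leq\eps\leq1/2-2\delta$ and $n$ large in terms of $\delta$ and $\eps$, the shortest
$(2,\delta,\eps)$-LDC has length $2^{\Theta(\delta\eps n/(1-2\eps))}$. In this range, adaptivity
changes the exponent by at most a constant factor.

{\bf (2)} The proof of the $\delta^4$ bound uses the degree of $f_i$, but not the size of its
coefficients. The expected output of a 1-query quantum algorithm also has degree at
most~2~\cite{bbcmw}. So this bound holds for $(1,\delta,\eps)$-LQDCs as well.

\section{Shorter Codes for Small Advantage}\label{secupper}

We now show that the power $\delta^3$ in Theorem~\ref{thmain} is the right one for polynomially
small advantage.

\begin{theorem}\label{thupper}
There is a constant $a$ such that for all sufficiently small $\delta$ and all
$n\geq n_0(\delta)$, there is a $(2,\delta,\delta^a)$-LDC of length at most
$2^{\delta^{3-o(1)}n}$ with a non-adaptive decoder. Here $o(1)$ tends to 0 with $\delta$.
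\end{theorem}

The majority of $K$ bits has correlation about $1/\sqrt K$ with each of them, so taking
majorities shortens a message by a factor $K$. If noise can shift the correlation by $\delta$,
this works up to $K\approx1/\delta^2$, which gives Woodruff's exponent. We will read the
majorities through a bilinear form in which noise on either argument alone causes only a small
{\em relative} error. Noise on both arguments together will cause an additive error of about
$\delta\cdot\sqrt\delta$. This allows $K\approx1/\delta^3$.

\subsection{Majorities}

For odd $K$ and uniform $r\in\pmo^K$, let
$\mu_K=\E[r_1\Maj(r)]=\binom{K-1}{(K-1)/2}2^{1-K}$. It is standard that
$1/\sqrt{2K}\leq\mu_K\leq1/\sqrt K$. The next lemma is the usual classical random access code
with shared randomness (see~\cite{almo}), with the randomness reduced by sampling.

\begin{lemma}\label{lemmaj}
For odd $K$ there are a power of two $k=\Theta(K^2)$ and signs $g_{li}$, for $l\in[k]$ and
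$i\in[K]$, with the following property. For $x\in\pmo^K$ let
$$
z_l=\Maj(g_{l1}x_1,\ldots,g_{lK}x_K),\qquad\beta_i=\frac1k\sum_lg_{li}z_l.
$$
Then $\mu_K/2\leq x_i\beta_i\leq2\mu_K$ for all $x$ and $i$.
\end{lemma}

\begin{proof}
Choose the signs at random. For fixed $x$ and $i$, the number $x_i\beta_i$ is an average of $k$
independent signs of mean $\mu_K$. By Hoeffding's inequality it deviates by more than $\mu_K/2$
with probability at most $2e^{-k/(16K)}$. Take a union bound over the $K2^K$ pairs $(x,i)$.
\end{proof}

\subsection{A vector that is flat in one basis and sparse in another}

We use the following result from~\cite{efremenko}.

\begin{theorem}[Efremenko]\label{thefr}
There are constants $\delta_0,\eps_0>0$ such that for all large $k$ there is a binary linear
$(3,\delta_0,\eps_0)$-LDC for $k$-bit messages, with a non-adaptive decoder and length
$\exp(\exp(O(\sqrt{\log k\log\log k})))=2^{k^{o(1)}}$.
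\end{theorem}

\begin{lemma}\label{lembases}
For large $k$ and $0<\kappa<1/2$ there are a power of two $P$ with
$\log P\leq k^{o(1)}\log(1/\kappa)$, a map $v:\pmo^k\rightarrow\pmo^P$, and orthogonal
$P\times P$ matrices $O_{l,b}$, for $l\in[k]$ and $b\in\pmo$, such that:
\begin{enumerate}
\item if $z_l\neq b$, then $O_{l,b}v(z)\in\pmo^P$;
\item if $z_l=b$, then $\norm{O_{l,b}v(z)}_1\leq\kappa$;
\item all columns of $O_{l,b}$ have weight at most $\kappa^{-O(1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take the code of Theorem~\ref{thefr}, and let $N_0$ be its length. For each $l$, choose a
maximal family of disjoint sets of at most 3 positions whose product is identically $z_l$.
This family covers more than $\delta_0N_0$ positions, by a standard argument. If it did not, we
could overwrite the covered positions by 1. By linearity and maximality, any 3 bits of the
resulting word would be jointly independent of $z_l$ for uniform $z$, and the decoder would have
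no advantage.

Pad the codeword with ones to a word $E(z)$ whose length $N$ is a power of two with
$4N_0\leq N<8N_0$. Using distinct padding positions, enlarge each set in the family for $l$ to
size exactly 4. We now have disjoint quadruples, each with product $z_l$, that cover at least a
$\delta_0/8$ fraction of $[N]$.

The eight vectors in $\pmo^4$ with product $b$ form four antipodal pairs, and different pairs
are orthogonal. Let $G_b$ be the orthogonal matrix whose rows are one vector from each pair,
divided by 2. (For $b=1$ this is the basis used in~\cite[Lemma~1]{kw}.) If $u\in\pmo^4$ has
product $b$, then $G_bu$ has one entry $\pm2$ and three entries 0. If $u$ has product $-b$, then
it differs from each of the eight vectors in an odd number of places, so $G_bu\in\pmo^4$.

Let $Q_{l,b}$ act as $G_b$ on each quadruple for $l$, and as the identity on the other
positions. Then $Q_{l,b}E(z)\in\pmo^N$ if $z_l\neq b$, and
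$\norm{Q_{l,b}E(z)}_1\leq1-\delta_0/16$ if $z_l=b$. The columns of $Q_{l,b}$ have weight at
most~2. Finally, let $d=\lceil16\ln(1/\kappa)/\delta_0\rceil$ and take
$v(z)=E(z)^{\otimes d}$ and $O_{l,b}=Q_{l,b}^{\otimes d}$. Norms and weights multiply under
tensor products, so the three claims follow.
\end{proof}

\subsection{A bilinear form that resists noise in either argument}

\begin{lemma}\label{leminner}
Let $K$ be large and odd. For every $n$ there are a power of two $L\geq2^{n/K}$ with
$\log L\leq\lceil n/K\rceil K^{o(1)}$, a map $Y:\pmo^n\rightarrow\pmo^L$, and $L\times L$
matrices $B_1,\ldots,B_n$ such that for all $x$ and $i$:
\begin{enumerate}
\item $x_i\ip{Y(x)}{B_iW}\geq\mu_K/4$ for all $W\in[-1,1]^L$ with $\norm{W-Y(x)}_1\leq1/16$;
\item $\norm{B_iY(x)}_2\leq4\mu_K$;
\item $\norm{B_i}\leq10$, and all rows of $B_i$ have weight at most $R=K^{O(1)}$.
\end{enumerate}
\end{lemma}

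\begin{proof}
First let $n=K$. Compute $z\in\pmo^k$ from $x$ as in Lemma~\ref{lemmaj}, and let $v=v(z)$ be
given by Lemma~\ref{lembases} with $\kappa=\mu_K/16$. We take $L=4kP$. A vector $U\in\R^L$ has
four parts $U^1,\ldots,U^4$, and part $U^s$ consists of vectors $U^s_1,\ldots,U^s_k\in\R^P$.
Define the sign vector $Y=Y(x)$ by
$$
Y^1_l=v,\qquad Y^2_l=z_lv,\qquad Y^3_l=O_{l,-z_l}v,\qquad Y^4_l=z_lO_{l,-z_l}v.
$$
For $U,W\in\R^L$ write $\bar U=\frac1k\sum_lU^1_l$, $\bar W=\frac1k\sum_lW^1_l$, and
$W_{l,b}=(W^3_l-bW^4_l)/2$. Define $B_i$ by
\begin{equation}\label{eqB}
\ip{U}{B_iW}=\frac1k\sum_{l=1}^kg_{li}
\Big(\ip{U^2_l}{\bar W}-\sum_{b\in\pmo}\ip{O_{l,b}(b\bar U+U^2_l)}{W_{l,b}}\Big).
\end{equation}

Suppose $W=Y$. Then $W_{l,b}$ equals $O_{l,b}v$ for $b=-z_l$, and 0 for $b=z_l$. The $l$th
bracket in~(\ref{eqB}) is
$\ip{U^2_l}{v}-\ip{-z_l\bar U+U^2_l}{v}=z_l\ip{\bar U}{v}$. Hence
$\ip{U}{B_iY}=\beta_i\ip{\bar U}{v}$ for all $U$. Since
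$\norm{\bar U}_2\leq\norm{U^1}_2\leq2\norm{U}_2$ and $|\beta_i|\leq2\mu_K$, claim~2 follows.

Suppose instead that $U=Y$. Then $b\bar U+U^2_l$ equals $2z_lv$ for $b=z_l$, and 0 otherwise.
The $l$th bracket is $z_l\ip{v}{\bar W}-2z_l\ip{O_{l,z_l}v}{W_{l,z_l}}$. For
$W\in[-1,1]^L$, its second term has absolute value at most $2\kappa$, and
$\ip{v}{\bar W}\geq1-4\norm{W-Y}_1$. So for all $W\in[-1,1]^L$,
\begin{equation}\label{eqfiber}
x_i\ip{Y}{B_iW}\geq|\beta_i|\,(1-4\norm{W-Y}_1)-\mu_K/8.
\end{equation}
As $|\beta_i|\geq\mu_K/2$, this gives claim~1.

For claim~3, orthogonality of the $O_{l,b}$ and Cauchy--Schwarz give
$$
|\ip{U}{B_iW}|\leq(\norm{U^1}_2+\norm{U^2}_2)(\norm{W^1}_2+\norm{W^3}_2+\norm{W^4}_2)
\leq4\sqrt6\,\norm{U}_2\norm{W}_2,
$$
and $4\sqrt6<10$. Parts 3 and 4 of $B_iW$ are zero, while
$$
(B_iW)^1_{l'}=-\frac4k\sum_{l,b}g_{li}\,b\,O_{l,b}^TW_{l,b},\qquad
(B_iW)^2_l=4g_{li}\Big(\bar W-\sum_bO_{l,b}^TW_{l,b}\Big).
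$$
So the row weights are at most $\kappa^{-O(1)}=K^{O(1)}$. Also $\log L=K^{o(1)}$.

For general $n$, pad $x$ and cut it into $\lceil n/K\rceil$ blocks of $K$ bits. Let $Y(x)$ be
the tensor product of the words of the blocks. Let $B_i$ act as above on the factor whose block
contains $i$, and as the identity on the other factors. Claims 2 and~3 carry over directly.
For claim~1, fix the coordinates of all the other factors. On the resulting set of positions,
$Y(x)$ is a sign $s$ times the word of the block of $i$. Apply~(\ref{eqfiber}) to the
restriction of $sW$, and average over the fixed coordinates. This proves~(\ref{eqfiber}) for the
tensor product, and with it claim~1.
\end{proof}

\subsection{The code}

It remains to store the first argument of the form so that noise changes a linear functional of
norm 1 by only about $\delta$. Storing $Y(x)$ as it is would allow a change of about
$\sqrt\delta$. We use majorities a second time.

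\begin{proof}[Proof of Theorem~\ref{thupper}]
Let $K$ be the largest odd integer below $c_0/(\delta^3\ln(1/\delta))$, where $c_0>0$ is a small
constant fixed below. For small $\delta$ we have $\mu_K\leq\sqrt\delta$. Take $Y=Y(x)$, $B_i$,
$L$ and $R\geq1$ from Lemma~\ref{leminner}, and let $T$ be the least odd integer with
$T\geq R^2/\delta^3$.

For large $n$ we have $L\geq T$. Identify $[L]$ with the field $\mathbb F_L$ and fix distinct
$\omega_1,\ldots,\omega_T\in\mathbb F_L$. For uniform $p,q\in\mathbb F_L$, the positions
$j_t=p+q\omega_t$ are uniform and pairwise independent. The codeword has two halves of
$L^22^T$ bits each:
\begin{itemize}
\item The first half has a bit $Z(p,q,r)=\Maj(r_1Y_{j_1},\ldots,r_TY_{j_T})$ for all
$p,q\in\mathbb F_L$ and $r\in\pmo^T$.
\item The second half consists of $L2^T$ copies of $Y$.
\end{itemize}
Thus $\log m=2\log L+T+1\leq\delta^{3-o(1)}n$ for $n\geq n_0(\delta)$. The decoder for $x_i$
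works as follows.
\begin{quote}
Pick $p,q,r$ and $t\in[T]$ uniformly. Pick $j\in[L]$ with probability $|(B_i)_{j_t,j}|/R$; with
the remaining probability, output a random sign. Query position $(p,q,r)$ of the first half, and
a random copy of position $j$ in the second half. Output the product of the two answers and
$r_t\,\sgn((B_i)_{j_t,j})$.
\end{quote}
Consider a received word with at most $\delta m$ errors, so that each half has error rate at most
$2\delta$. Let $Z'$ be its first half, and let $W\in[-1,1]^L$ be the average of the copies in its
second half. Put
$$
\xi=B_iW,\qquad S(p,q,r)=\frac{1}{\sqrt T}\sum_{t=1}^Tr_t\xi_{j_t}.
$$
The decoder's expected output is $\ip{Z'}{S}/(R\sqrt T)$. We claim that
\begin{equation}\label{eqgoal}
x_i\ip{Z'}{S}\geq\mu_K/8.
\end{equation}
Given this, the advantage is at least $\mu_K/(16R\sqrt T)=\delta^{O(1)}$, as required.

To prove~(\ref{eqgoal}), note that $\norm{W-Y}_1\leq4\delta\leq1/16$ and
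$\norm{W-Y}_2^2\leq8\delta$. Since $\E_r[r_tZ(p,q,r)]=\mu_TY_{j_t}$, claim~1 of
Lemma~\ref{leminner} gives
$$
x_i\ip{Z}{S}=\sqrt T\mu_T\cdot x_i\ip{Y}{\xi}\geq\frac{\mu_K}{4\sqrt2}\geq\frac{\mu_K}{6}.
$$
Claims 2 and~3 give $\norm{\xi}_2\leq4\mu_K+10\sqrt{8\delta}\leq\nu$, where
$\nu=33\sqrt\delta$. They also give $\norm{\xi}_\infty\leq R$.

Next we bound the tail of $S$ over uniform $(p,q,r)$. Let $V=\frac1T\sum_t\xi_{j_t}^2$. Its mean
is at most $\nu^2$, and by pairwise independence its variance is at most $R^2\nu^2/T$.
Chebyshev's inequality gives $\Pr[V>2\nu^2]\leq R^2/(T\nu^2)\leq\delta^2$. Let
$\lambda=\nu\sqrt{8\ln(1/\delta)}$. For fixed $p,q$ with $V\leq2\nu^2$, Hoeffding's inequality
gives $\Pr_r[|S|>\lambda]\leq2\delta^2$. So $\Pr[|S|>\lambda]\leq3\delta^2$ overall. Moreover
$\norm{S}_2=\norm{\xi}_2\leq\nu$. Split the corrupted positions according to whether
$|S|\leq\lambda$, and use Cauchy--Schwarz for those with $|S|>\lambda$. This yields
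$$
|\ip{Z'-Z}{S}|\leq2\big(2\delta\lambda+\sqrt3\,\delta\nu\big)
=O\big(\delta^{3/2}\sqrt{\ln(1/\delta)}\big),
$$
with a constant that does not depend on $c_0$. Since
$\mu_K\geq\delta^{3/2}\sqrt{\ln(1/\delta)/(2c_0)}$, this error is at most $\mu_K/24$ for a
small enough $c_0$. That proves~(\ref{eqgoal}).
\end{proof}

\section{One Quantum Query versus Two Classical Queries}

Kerenidis and de Wolf~\cite{kw} showed that a non-adaptive $(2,\delta,\eps)$-LDC is a
$(1,\delta,4\eps/7)$-LQDC. The code of Section~\ref{secupper} shows that the second class of
codes can have a much smaller exponent than the first.

\begin{theorem}\label{thsep}
For all sufficiently small $\delta$ and all $n\geq n_0(\delta)$ there is a
$(1,\delta,\delta^{3/2})$-LQDC of length at most $2^{\delta^{3-o(1)}n}$. Every
$(2,\delta,\delta^{3/2})$-LDC has length at least $2^{\delta^{5/2}n/34-1}$.
\end{theorem}

\begin{proof}
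The second claim is an instance of Theorem~\ref{thmain}. For the first, use the code and the
notation from the proof of Theorem~\ref{thupper}, and let $y'=(Z',Y')$ be the received word.
The maps $Y'\mapsto W\mapsto\xi\mapsto S$ are linear, and they increase the 2-norm by factors of
at most 1, 10 and 1. So their composition is a square matrix $\Gamma$, depending only on $i$,
with $\norm{\Gamma}\leq10$. The symmetric matrix
$$
D=\frac{1}{10}\begin{pmatrix}0&\Gamma\\ \Gamma^T&0\end{pmatrix}
$$
has norm at most 1, so $(I\pm D)/2$ are the operators of a measurement with outcomes $\pm1$.
The decoder prepares $y'y'^T/m$ with one query and outputs the result of this measurement.
Its expected output is $y'^TDy'/m=\ip{Z'}{S}/10$. By~(\ref{eqgoal}) its advantage is at least
$\mu_K/160$, which exceeds $\delta^{3/2}$ for small $\delta$.
\end{proof}

\appendix

\section{Matching Codes for $\eps\geq\delta$}\label{appupper}

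The following upper bound is not new. It combines the split Hadamard code (see~\cite{obata})
with Woodruff's bound~\cite{woodruff}. We give a proof so that the range in which
Theorem~\ref{thmain} is optimal can be checked.

\begin{theorem}
If $\delta\leq\eps\leq1/2-2\delta$ and $n$ is large in terms of $\delta$ and $\eps$, then there
is a $(2,\delta,\eps)$-LDC of length $2^{O(\delta\eps n/(1-2\eps))}$ with a non-adaptive decoder.
\end{theorem}

\begin{proof}
The Hadamard code lists the products of all subsets of the message bits. A bit is recovered by
multiplying the entries of two subsets that differ only in that bit, one of them chosen
uniformly. The {\em $b$-split} Hadamard code cuts an $n$-bit message into $b$ pieces, padded to
equal length, and encodes each piece separately. Its length is $b2^{\lceil n/b\rceil}$. Each query is
uniform on a $1/b$ fraction of the positions, so the decoder meets an error with probability at
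most $2\delta b$.

If $\eps\geq1/32$, use this code with $b=\lfloor(1-2\eps)/(4\delta)\rfloor\geq1$. The error
probability is at most $1/2-\eps$, and $1/b=O(\delta\eps/(1-2\eps))$.

If $\eps<1/32$, let $K$ be the largest odd integer below $1/(512\eps^2)$, so that
$\mu_K\geq16\eps$. Let $b=\lfloor\eps/\delta\rfloor\geq1$. Pad $x$, cut it into blocks of $K$
bits, and apply Lemma~\ref{lemmaj} to each block. For each $l\in[k]$, encode the
$\lceil n/K\rceil$ bits $z_l$ of the different blocks with the $b$-split Hadamard code.
Concatenate these $k$ words.

To decode bit $i$ of a block, choose $l$ uniformly, decode $z_l$ for that block, and multiply by
$g_{li}$. Each query is again uniform on a $1/b$ fraction of the positions. So the success
probability is at least $1/2+\mu_K/4-2\delta b\geq1/2+\eps$. For large $n$ the length is
$2^{O(n/(Kb))}=2^{O(\delta\eps n)}$.
\end{proof}

\end{document}
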